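# Density Thresholds for Parity Explanations on Random XOR-Clauses

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parity explanations let a DPLL(XOR) solver refute Tseitin formulas with unit propagation alone. This paper asks whether they also refute the other classical family of hard parity problems, random systems of $\Delta n$ xor-clauses of width $k$ over $n$ variables. We consider solvers that use unit propagation on xor-clauses, give each assigned variable at most one reason, and learn only or-clauses. For large constant $k$, the answer depends on the constant $\Delta$. Below $\ln\Delta=(1+o(1))\sqrt{2k\ln 2}$, refutations have exponential size with high probability. Above it one parity explanation suffices, if the solver may choose its propagations and ignore conflicts. A solver that must stop at the first falsified xor-clause has a much higher threshold. At $\Delta=c^k$, it needs exponential size for fixed $1<c<c_*\approx1.294$, and one conflict, after suitable decisions, for fixed $c>c_*$. It follows that adding xor-clauses to a formula can increase the shortest run of such a solver from one conflict to exponentially many.

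## 1 Introduction

Conflict-driven clause learning (CDCL) solvers produce resolution proofs, and resolution handles parity constraints badly. The two standard examples are Tseitin formulas on expander graphs [16] and random sparse formulas [4,5]. Laitinen, Junttila, and Niemelä [8] introduced a cheap way around the first example. Their *parity explanations* add up the xor-clauses used in unit propagation, so that variables used an even number of times disappear from the explanation. One such explanation refutes any unsatisfiable Tseitin formula on a connected graph, without Gaussian elimination and without learning xor-clauses.

In this paper we ask what parity explanations do on the second example. We study them on the trail of a solver, where every variable is assigned once and has at most one reason. For resolution, random xor-clauses are hard at every constant density. With parity explanations, the proof size instead drops from exponential to a single conflict at a constant density. We locate this density, to leading order in its logarithm as the width $k$ grows, in two settings:

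1. If the solver may build any trail, the threshold is $\exp((1+o(1))\sqrt{2k\ln2})$.
2. If the solver must stop at the first falsified xor-clause, then among the densities $c^k$ the threshold is at $c=1/\beta_*\approx1.294$. Here $\beta_*$ is the positive solution of $H(\beta)=\beta\ln2$, and $H$ is the entropy function in nats.

The lower bounds hold for all decision heuristics, restart policies and cuts, as long as xor-clauses are not learned. The upper bounds show that short runs exist; we do not claim that a heuristic finds them. The proofs of Theorems 1–4 are collected in the appendix.

**Related work.** The closest result is in [9]. It extends the Tseitin refutation of [8] to all unsatisfiable systems in which each variable occurs at most three times, using nondeterministic propagation. Its authors remark that a greedy implementation may be unable to make the required choices. Our results show that stopping at the first conflict can cost an exponential factor. In contrast, ordinary CDCL with free decisions and restarts simulates resolution despite its greedy propagation [13], and Beame and Sun [3] prove the analogous theorem for resolution over parities. That system contains Gaussian elimination, so its lower bounds say nothing about pure xor-formulas. We know of no earlier lower bound for parity explanations on such formulas.

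Sets of xor-clauses in which all variables cancel are known as even covers. The recently proved hypergraph Moore bound [1,14] gives short even covers in all sufficiently dense hypergraphs. Here we need even covers that unit propagation can traverse, and their size alone does not decide this.

Our lower bounds combine random restrictions [2], boundary expansion [4,5], and the locally consistent affine spaces of [6,15]. The upper bounds use the classical bound on the zeros of Krawtchouk polynomials (see [10]) and the degree distribution behind Tornado codes [11].

## 2 Preliminaries

We write an *xor-clause* as an equation $x_1\oplus\dots\oplus x_k=b$ over $\mathbb F_2$. For a set $S$ of xor-clauses, $\Sigma S$ is their sum. The *degree* of a variable in $S$ is its number of occurrences in $S$. A variable of degree one is *unique*. The variables of odd degree, which are those of $\Sigma S$, form the *boundary* $\partial S$. For an xor-clause $C$, $\mathrm{cnf}(C)$ is the equivalent set of or-clauses, each containing all the variables of $C$. In particular, $\mathrm{cnf}(0=1)$ consists of the empty clause.

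A set $S$ is *peelable* if each of its nonempty subsets has a unique variable. Equivalently, $S$ can be ordered as $C_1,\dots,C_t$ so that each $C_i$ has a unique variable in $\{C_1,\dots,C_i\}$, called its *pivot*.

The random formula $\Phi(n,k,\Delta)$ consists of $m=\lfloor\Delta n\rfloor$ independent xor-clauses. Each has $k$ distinct variables, chosen uniformly from $n$, and a uniform right-hand side. The numbers $k$ and $\Delta$ are constants, and *w.h.p.* means with probability tending to one as $n\to\infty$. For $\Delta>1$ the formula is w.h.p. unsatisfiable, since it has $2^{n-m}$ solutions in expectation.

## 3 Parity explanations on trails

A *trail* for a conjunction $\phi$ of xor-clauses is a sequence of literals over distinct variables. Each literal is either an *xor-assumption*, supplied by the CNF part of the solver, or is *xor-implied*. An xor-implied literal has one *reason*, an xor-clause of $\phi$ that forces it given the earlier literals. A *conflict clause* is an xor-clause of $\phi$ falsified by the trail. A trail is *eager* if no proper prefix of it falsifies an xor-clause of $\phi$.

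A parity explanation [8] starts from a reason or a conflict clause and eliminates xor-implied variables by adding their reasons. A cut determines where this stops. Under the *furthest cut*, the explanation of a conflict contains only xor-assumption variables. In every case the result is an equation $\Sigma S$, where $S$ consists of reasons from one trail and at most one conflict clause. The CNF part receives a clause of $\mathrm{cnf}(\Sigma S)$. The reasons of a trail are peelable, with the implied variables as pivots.

**Example 1.** Let $\phi$ consist of $x\oplus y\oplus z=0$, $x\oplus y\oplus w=0$, and $z\oplus w=1$. Assuming $x$ and $y$ implies $\neg z$ and $\neg w$, and the last xor-clause is falsified. Its explanation under the furthest cut is the sum of all three xor-clauses, $0=1$. If $x\oplus y=1$ is added to $\phi$, the same sequence is still a trail but is no longer eager. ♣

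A *refutation* of $\phi$ is a resolution refutation whose axioms come from $\mathrm{cnf}(C)$ for $C\in\phi$ and from $\mathrm{cnf}(\Sigma S)$ for sets $S$ as above. Different axioms may use different trails. The refutation is *eager* if all these trails are eager. Its *size* is its number of clauses.

A DPLL(XOR) run that works on trails and learns only or-clauses yields a refutation of size polynomial in $n$ and its number of conflicts. The derivation graphs of [8] formally also allow an already assigned variable to be derived again and both copies to be used. These are not trails, and our lower bounds do not cover them.

We first give a condition under which one conflict suffices. A set $F\subseteq\phi$ is *closed* if it contains every xor-clause of $\phi$ that has at most one variable outside $\mathrm{vars}(F)$.

**Theorem 1.** *Let $F\subseteq\phi$ be closed, and let $C\in S\subseteq F$ be such that $\Sigma S$ is $0=1$ and $F\setminus\{C\}$ is peelable. Then there is a set $Q$ of variables with the following property. Every run on $\phi$ that decides only variables of $Q$, and saturates unit propagation before each decision, reaches a conflict. The explanation of its first conflict under the furthest cut is $0=1$.*

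The decided values and the order of decisions and propagations do not matter.

In the other direction, explanations do not help if all the narrow ones come from few xor-clauses. The usual size–width relation [4] does not apply directly, because explanations may be very wide axioms.

**Theorem 2.** *Let $\phi$ have $n$ variables, let $1\le w\le n$, and let $\mathcal A$ be a family of subsets of $\phi$. Suppose that*

1. *$|\partial S|\ge2|S|$ for all $S\subseteq\phi$ with $|S|\le2w$, and*
2. *$|\partial S|\ge w$ for all $S\in\mathcal A$ with $|S|>2w$.*

*Then every resolution refutation of $\bigcup_{S\in\mathcal A}\mathrm{cnf}(\Sigma S)$ has at least $e^{w^2/(4n)}$ clauses.*

## 4 The threshold for arbitrary trails

Intuitively, there are about $\Delta^{\tau n}$ ways to choose $\tau n$ xor-clauses, and they are peelable with probability about $e^{-k\tau^2n/2}$. The product is at most $e^{n(\ln\Delta)^2/(2k)}$. All variables cancel with probability about $2^{-n}$. This suggests a transition at $(\ln\Delta)^2=2k\ln2$, and our first main result confirms it.

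**Theorem 3.** *Let $a>0$, and let $k$ be sufficiently large in terms of $a$.*

*(a) If $a<\sqrt{2\ln2}$ and $1<\Delta\le e^{a\sqrt k}$, then w.h.p. every refutation of $\Phi(n,k,\Delta)$ has size at least $e^{\xi n}$, for a constant $\xi>0$ independent of $n$.*

*(b) If $a>\sqrt{2\ln2}$ and $\Delta\ge e^{a\sqrt k}$, then w.h.p. $\Phi(n,k,\Delta)$ contains a set $S$ such that $\Sigma S$ is $0=1$ and $S\setminus\{C\}$ is peelable for some $C\in S$.*

In case (b), Theorem 1 applied to the formula $S$ gives a trail with the explanation $0=1$. This is also a trail for the whole formula, so one parity explanation refutes it.

## 5 The threshold for eager trails

The trail just obtained ignores the xor-clauses outside $S$. An eager trail cannot do so. At density $c^k$, it ends after at most about $n/c$ variables, and a typical set of that size contains only $O(n)$ xor-clauses. The freedom needed to cancel all variables must now come from the choice of the set. There are about $e^{H(1/c)n}$ sets, and cancellation has probability about $2^{-n/c}$.

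Let $H(\beta)=-\beta\ln\beta-(1-\beta)\ln(1-\beta)$. The concave function $H(\beta)-\beta\ln2$ has one positive zero, $\beta_*\approx0.773$. Put $c_*=1/\beta_*\approx1.294$.

**Theorem 4.** *Let $c>1$, and let $k$ be sufficiently large in terms of $c$.*

*(a) If $c<c_*$ and $1<\Delta\le c^k$, then w.h.p. every eager refutation of $\Phi(n,k,\Delta)$ has size at least $e^{\xi n}$, for a constant $\xi>0$ independent of $n$.*

*(b) If $c>c_*$ and $\Delta=c^k$, then w.h.p. $\Phi(n,k,\Delta)$ satisfies the hypothesis of Theorem 1. In particular, an eager solver with suitable decisions refutes it at its first conflict.*

An implementation with watched variables may notice a conflict late, so its trails need not be eager. Theorems 3(a) and 4(b) still apply to it.

Between the two thresholds, Theorems 1, 3(b) and 4(a) give the following.

**Corollary 1.** *Let $1<c<c_*$, and let $k$ be sufficiently large. W.h.p. $\Phi(n,k,c^k)$ is refuted by one parity explanation, but all its eager refutations have exponential size. It also has a subformula that, given on its own, an eager solver can refute at its first conflict.*

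## 6 Learning parity explanations

Suppose that explanations may be learned as xor-clauses without restriction. Let $C$ and $C'$ share a variable $x$, and suppose their sum is not $0=0$. Assume values for all their other variables that falsify the sum. Then $C$ implies a value for $x$, $C'$ is falsified, and the explanation is the sum of $C$ and $C'$. Each step of Gaussian elimination thus takes one explanation.

**Corollary 2.** *Under the assumptions of Theorem 3(a), w.h.p. $\Phi(n,k,\Delta)$ can be refuted with $O(n^2)$ parity explanations on arbitrary trails if they may be learned as xor-clauses. It needs exponential size if they may not.*

## 7 Conclusions

For large constant width, we have determined the densities at which parity explanations on trails begin to refute random xor-formulas. The two thresholds show that both conflict detection and xor-clause learning can change the proof size exponentially. Small widths such as $k=3$ and modules with equivalence reasoning remain open. So does the eager case when $k$ is fixed and $\Delta$ is arbitrarily large: by Corollary 1, eager proof size is not monotone under adding xor-clauses.

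## A Proofs

We use the Chernoff, Hoeffding, Bernstein and bounded-differences inequalities in their standard forms [7,12]. We also use that sampling without replacement is dominated by sampling with replacement for convex functions of the sum [7, Thm. 4]. From Sect. A.2 on, "clause" means xor-clause.

### A.1 The two criteria

**Proof of Theorem 1.** Order $F\setminus\{C\}$ as $C_1,\dots,C_t$ with pivots $x_1,\dots,x_t$. Let $Q=\mathrm{vars}(F)\setminus\{x_1,\dots,x_t\}$. Since $F$ is closed, the trail stays inside $\mathrm{vars}(F)$ until the first conflict, and all reasons and conflict clauses belong to $F$. Once $Q$ is assigned, propagation assigns $x_1,\dots,x_t$, and some member of $S$ is falsified. So a conflict occurs.

Its explanation $D$ is a sum of members of $F$ and is false under the trail. It contains only decision variables, so $\mathrm{vars}(D)\subseteq Q$. The left-hand side of $C$ equals that of $\Sigma(S\setminus\{C\})$, so $\mathrm{vars}(D)=\partial S'$ for some $S'\subseteq F\setminus\{C\}$. If $S'$ were nonempty, $\partial S'$ would contain the pivot of its last member. Hence $D$ has no variables, and it is $0=1$. ∎

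**Proof of Theorem 2.** For a set $U$ of at most $2w$ variables, let
$$\mathcal S(U)=\{S\subseteq\phi:\ |S|\le w,\ \partial S\subseteq U\}.$$
By condition 1, every $S$ with $|S|\le2w$ and $\partial S\subseteq U$ has $|S|\le|U|/2\le w$. So $\mathcal S(U)$ is a vector space under symmetric difference. Its dimension is at most $|U|/2$, because a space of dimension $j$ contains a vector of weight at least $j$.

The linear map $\partial$ is injective on $\mathcal S(U)$. Hence the equations $\Sigma S$, $S\in\mathcal S(U)$, define a nonempty affine space $L(U)\subseteq\mathbb F_2^U$ of dimension at least $|U|/2$. For $U'\subseteq U$, the equations supported in $U'$ are exactly those of $\mathcal S(U')$. Therefore $L(U)$ projects onto $L(U')$, and the uniform distribution projects to the uniform distribution.

Choose $U$ uniformly among sets of size $w$, and $\pi$ uniformly in $L(U)$. Consider a clause with at least $w$ variables, and let $W$ be $w$ of them. The probability that $\pi$ does not satisfy the clause is at most
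$$\mathbb E\,2^{-|U\cap W|/2}\le\bigl(1-(1-2^{-1/2})w/n\bigr)^w\le e^{-w^2/(4n)}.$$
If a refutation is smaller than claimed, we can thus fix $U$ and $\pi$ so that $\pi$ satisfies all its clauses with at least $w$ variables.

Walk from the empty clause towards the axioms. At the current clause $K$, maintain an assignment in $L(U\cup\mathrm{vars}(K))$ that extends $\pi$ and falsifies $K$. Such a $K$ has fewer than $w$ variables. If $K$ is a resolvent on $x$, extend the assignment to $L(U\cup\mathrm{vars}(K)\cup\{x\})$, move to a falsified premise, and project.

The walk ends at an axiom $K\in\mathrm{cnf}(\Sigma S)$ with $|\partial S|<w$. Conditions 2 and 1 give $S\in\mathcal S(U\cup\mathrm{vars}(K))$. The assignment therefore satisfies $\Sigma S$ and hence $K$, a contradiction. ∎

### A.2 The lower bounds

From now on, each clause consists of $k$ independent uniform *draws* of a variable, and degrees count multiplicities. The probability that no clause repeats a variable is bounded away from zero as $n\to\infty$. Conditioning on this event gives $\Phi(n,k,\Delta)$, so statements holding w.h.p. transfer.

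We fix the other parameters first, then take $k$ large, and finally let $n\to\infty$. Constants in $O$, $\Omega$ and $\Theta$ do not depend on $k$ or $n$, and $o_k(1)$ tends to zero as $k\to\infty$. We omit roundings, which change the estimates by factors $e^{o(n)}$.

Make $L$ draws from $N$ variables. By Fourier inversion, the set of variables of odd degree equals a given set with probability at most
$$2^{-N}\sum_j\binom Nj\Bigl|1-\frac{2j}N\Bigr|^L\le2^{1-N}\bigl(1+e^{-2L/N}\bigr)^N.\tag{1}$$

**Lemma 1.** *Let $c\ge1$, $k\ge6$, $\Delta\le c^k$, and $\gamma=(8c)^{-6}$. W.h.p. every set of $s\le\gamma n/k$ clauses has at least $ks/3$ unique variables.*

*Proof.* A violating set has fewer than $2ks/3$ distinct variables, so more than $ks/3$ of its draws repeat an earlier draw. With $y=ks/n$, the expected number of violating sets is at most
$$\binom ms2^{ks}y^{ks/3}\le\bigl(ek(2c)^ky^{k/3-1}\bigr)^s\le(4cy^{1/6})^{ks}\le2^{-ks}.$$
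For each fixed $s$ the middle bounds tend to zero, so the sum over $s$ tends to zero. ∎

For Theorem 3 we use Lemma 1 with $c=2$.

We apply Theorem 2 with $w=\rho n$ for a small constant $\rho\le\gamma/(2k)$. Lemma 1 gives condition 1, and also condition 2 for sets of size at most $\gamma n/k$. A larger set in $\mathcal A$ becomes peelable after removing at most one clause. It thus suffices to exclude peelable sets $S$ with
$$|S|\ge\gamma n/(2k)\quad\text{and}\quad|\partial S|\le2\rho n.\tag{2}$$
There are at most $e^{H(2\rho)n}$ possible boundaries, and $\rho$ can be arbitrarily small. So it is enough to bound the expected number of such sets with a given size $t=\tau n$ and a given boundary $T$ by $e^{-\Omega(n)}$.

**Proof of Theorem 3(a).** If $\tau\le k^{-3/4}$, then $\binom mt\le e^{O(k^{-1/4})n}$. By (1), the boundary equals $T$ with probability at most $2((1+e^{-\gamma})/2)^n$. The product is $e^{-\Omega(n)}$.

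Now let $k^{-3/4}\le\tau\le1$; a peelable set has at most $n$ clauses. Fix an integer $B$ with $a^2<2(1-1/B)\ln2$. Split the peeling order into $B$ equal consecutive blocks. The clauses of the blocks and the pivot sets of the blocks can be chosen in at most
$$\binom mt\binom ntB^{2t}\le\exp\bigl(t(a\sqrt k+O(\ln k))\bigr)$$
ways.

Each block must avoid the pivots of all later blocks. This has probability at most $\exp(-(1-1/B)k\tau^2n/2)$ and puts no condition on the last block. By (1) applied to the last block, the boundary then equals $T$ with probability at most $2^{-n}e^{o_k(1)n}$. Maximizing the resulting quadratic in $\tau$, the expectation is at most
$$\exp\Bigl(\Bigl(\frac{a^2}{2(1-1/B)}-\ln2+o_k(1)\Bigr)n\Bigr)=e^{-\Omega(n)}.\qquad∎$$

**Proof of Theorem 4(a).** Put $\alpha=\min\{1,(3/\Delta)^{1/k}\}$. Then $\alpha\ge1/c>\beta_*$ and $m\alpha^k\le3n$.

Suppose $\alpha<1$. A fixed assignment to $\alpha n$ variables falsifies no clause with probability at most $e^{-m\alpha^k/2}=e^{-3n/2+o(n)}$. There are at most $3^n$ such assignments. So w.h.p. every eager trail has length at most $\alpha n$, and this is trivial if $\alpha=1$. We may therefore assume that $S$ in (2) has at most $\alpha n$ variables.

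Let $s=k^{-1/3}n/2$. If $|S|\ge2s$, the first $s$ clauses of $S$ avoid the pivots of the last $s$, so they lie inside a set of $\alpha n-s$ variables. The expected number of such configurations is at most
$$2^n\frac{(m(\alpha-s/n)^k)^s}{s!}\le2^ne^{3n}e^{-ks^2/n}=o(1).$$
We may thus assume $t\le k^{-1/3}n$.

Let $S$ have exactly $v=\beta n$ variables. Lemma 1, applied to a subset of $S$, lets us assume $\gamma/7\le\beta\le\alpha$. Variables outside $T$ have degree at least two, so $kt\ge2v-|T|$.

The degrees of $kt$ draws from $v$ variables are independent Poisson variables of mean $kt/v$, conditioned on their sum. The conditioning event has probability $e^{-o(n)}$. A Poisson variable is odd with probability at most $1/2$, and is even and positive with probability at most $1/2$. The expected number of sets $S$ is thus at most
$$\binom nv\binom mt\beta^{kt}2^{-v}e^{o(n)}\le\binom nv\frac{(3n)^t}{t!}\Bigl(\frac\beta\alpha\Bigr)^{2v-|T|}2^{-v}e^{o(n)}\le e^{(\beta g(\beta)+o_k(1)+O(\rho))n},$$
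where $g(\beta)=H(\beta)/\beta-\ln2+2\ln(\beta/\alpha)$.

For $\beta_*<\beta\le\alpha$, we have $H(\beta)/\beta<\ln2$, so $g(\beta)<0$. On $(0,\beta_*]$, the derivative $g'(\beta)=(2\beta+\ln(1-\beta))/\beta^2$ is positive, because its numerator is concave, vanishes at $0$, and is positive at $0.78$. So there $g(\beta)\le2\ln(\beta_*/\alpha)<0$. By compactness, $\beta g(\beta)\le-\Omega(1)$ uniformly for $1/c\le\alpha\le1$ and $\gamma/7\le\beta\le\alpha$. ∎

### A.3 Tools for the upper bounds

Both upper bounds follow the same plan. We bound the number of sets with empty boundary from below by a Fourier sum. Its nearly constant characters contribute essentially nonnegative terms, and the remaining terms have a small second moment. A first-moment bound then shows that most of these sets expand well, and expansion gives peelability.

Let $e_t$ be the elementary symmetric polynomial of degree $t$. For $u\in\mathbb R^m$, write $\bar e_t(u)=e_t(u)/\binom mt$.

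**Lemma 2.** *(a) Let $u\in\{\pm1\}^m$ have mean $\theta$, let $t$ be even, and let $2\sqrt{t/m}\le z\le1/2$. If $|\theta|\ge z$, then $\bar e_t(u)\ge(|\theta|-z)^t$. Otherwise $|\bar e_t(u)|\le(2z)^t$.*

*(b) Let $(u_i,u_i')$, $1\le i\le m$, be independent identically distributed pairs with means $\mu,\mu'$ and $\mathbb E\,u_iu_i'=q$. Then*
$$|\mathbb E\,\bar e_t(u)\bar e_t(u')|\le(|\mu\mu'|+|q|\,t/m)^t.$$

*Proof.* (a) The polynomial $G(x)=\prod_i(1+u_ix)$ satisfies $(1-x^2)G'=m(\theta-x)G$. Hence $P_j=j!\,e_j(u)$ satisfies $P_{j+1}=m\theta P_j-j(m-j+1)P_{j-1}$. As a polynomial in $m\theta$, $P_t$ is thus the characteristic polynomial of a symmetric tridiagonal matrix with zero diagonal and other entries at most $\sqrt{tm}$. Its roots come in pairs $\pm mz_j$ with $0\le z_j\le z$. Normalizing at $\theta=1$ gives
$$\bar e_t(u)=\prod_{j=1}^{t/2}\frac{\theta^2-z_j^2}{1-z_j^2},$$
and both claims follow.

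(b) Two uniform $t$-subsets share exactly $j$ indices with probability at most $\binom tj(t/m)^j$. In that case they contribute $q^j(\mu\mu')^{t-j}$. Sum over $j$. ∎

**Lemma 3.** *Arrange a multiset of variables uniformly at random into $t$ rows of equal length. Suppose $h$ variables occur exactly twice. For a fixed set $R$ of $s\le t/2$ rows, at least $hs/(100t)$ of these variables occur exactly once in $R$, except with probability $3e^{-hs/(100t)}$.*

*Proof.* Consider the $2h$ positions of these variables. The number of them in $R$ is hypergeometric with mean $\mu=2hs/t\le h$. It lies in $[\mu/2,3\mu/2]$ except with probability $2e^{-\mu/12}$. In that case the smaller of the two sides, inside or outside $R$, has $h'\in[\mu/2,h]$ of the positions.

Given the positions, their pairing is uniform. Reveal in turn the partners of $\lceil h'/4\rceil$ unpaired positions on the smaller side. Each partner is on the other side with conditional probability at least $3/8$. By Chernoff's bound, at least $3\mu/128$ pairs cross, except with probability $e^{-3\mu/512}$. ∎

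The next lemma is a robust form of the peeling analysis in [11].

**Lemma 4.** *For $0<\varepsilon\le1/2$ there are constants $D$, $K\ge1$ and $w_2,\dots,w_D>0$, with $1-\varepsilon\le\sum w_r\le1$, such that the following holds for every $0<\zeta\le1/2$ and all large $N$. For each $r$, take $w_rN$ edges, each consisting of $r$ draws from $N$ variables. Except with probability $e^{-\zeta^KN}$, every set of at least $\zeta N$ edges has at least $\zeta^KN$ unique variables.*

*Proof.* Take $D=\lceil2/\varepsilon\rceil$ and $w_r=(1-\varepsilon/2)/(r(r-1))$. Then
$$f(x)=\sum_rrw_rx^{r-1}\le-(1-\varepsilon/2)\ln(1-x).$$
The ratio $(1-e^{-f(x)})/x$ extends continuously to $[0,1]$ and is below one there. Let $q<1$ be its maximum.

Delete, in rounds, all edges that contain a unique variable. Neighbourhoods of fixed radius converge to a branching process in which a variable has $\mathrm{Poisson}(rw_r)$ further edges of size $r$. So an edge of size $r$ survives $\ell$ rounds with probability $x_\ell^r+o(1)$, where $x_0=1$ and $x_{\ell+1}=1-e^{-f(x_\ell)}\le qx_\ell$. Choose $\ell=O(\ln(1/\zeta))$ with $q^\ell\le\zeta/8$. With probability at least $1/2$, at most $\zeta N/2$ edges survive.

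On this event, let $R$ be a set of at least $\zeta N$ edges with $u$ unique variables. Run the process on $R$ alone. By monotonicity it deletes at least $\zeta N/2$ edges in $\ell$ rounds. The first round deletes at most $u$ edges, and each later round deletes at most $D$ times as many as the previous one. Hence $u\ge\zeta N/(2D^\ell)$.

The minimum of $u$ over all such $R$ therefore has expectation at least $\zeta N/(4D^\ell)=\zeta^{O(1)}N$. Changing one edge changes this minimum by at most $2D$. The bounded-differences inequality finishes the proof. ∎

We also use two simple observations.

**(O1)** Suppose that in a graph on $t$ vertices, an edge leaves every set $R$ with $s_0\le|R|\le t/2$, where $s_0\le t/3$. Then some component misses fewer than $s_0$ vertices. Otherwise, a union of components would have size between $s_0$ and $t-s_0$.

**(O2)** Suppose the left-hand sides of the formula determine $J$ distinct sets with empty boundary. These span a space of dimension at least $\log_2J$, and the right-hand sides are independent of them. So one of the sets has sum $0=1$, except with probability $1/J$.

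For a vector $\sigma$ indexed by the variables, let $\sigma(C)$ be the product of $\sigma$ over the draws of $C$.

### A.4 Proof of Theorem 3(b)

The claimed property survives adding clauses, so let $\Delta=e^{a\sqrt k}$. Fix an integer $B\ge3$ and $0<\varepsilon\le1/2$ with
$$(1-\varepsilon)\,a^2\,\frac{(B-1)(B-2)}{2B^2}>\ln2.$$
Take $D,K,w_r$ from Lemma 4.

*Classes of clauses.* Fix disjoint sets $Y_0,\dots,Y_{B-2}$ of $N=an/(B\sqrt k)$ variables each. Let $X_b$ be the complement of $Y_0\cup\dots\cup Y_b$. A clause is in *class* $(b,r)$, and has *level* $b$, if its first $r$ draws are in $Y_b$ and the others are in $X_b$. We select clauses from the following disjoint classes:

- From the *top* class $(0,r_0)$, with $r_0=\lceil\ln^2k\rceil$, we select $t_0=\lambda N/r_0$ clauses, where $\lambda=2^{-10}$.
- From each *lower* class $(b,r)$, with $1\le b\le B-2$ and $2\le r\le D$, we select $w_rN$ clauses.

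Index the classes by $i$, with $i=0$ for the top class. Let class $i$ have $m_i$ clauses, of which $t_i$ are to be selected. Round each $t_i$ to an even integer and put $p_i=t_i/m_i$.

W.h.p. both $m_i/n$ and $1/p_i$ equal $\exp((a(B-1-b)/B+o_k(1))\sqrt k)$ for every class $i$ of level $b$. Condition on the class of every clause, with these estimates holding. The draws remain independent and uniform in their respective sets. The choice of $B$ and $\varepsilon$ gives
$$\prod_ip_i^{t_i}\le2^{-n}e^{-\Omega(n)}.\tag{3}$$

Let $\Lambda=\prod_i\binom{m_i}{t_i}$ be the number of selections, and let $Z$ count those with empty boundary. Let $E_i(\sigma)$ be $\bar e_{t_i}$ of the values $\sigma(C)$ in class $i$. Then
$$2^nZ/\Lambda=\sum_{\sigma\in\{\pm1\}^n}\prod_iE_i(\sigma).\tag{4}$$

Let $\omega(\sigma)n$ be the number of occurrences of the less frequent sign of $\sigma$ on $X_0$. For a clause $C$ of class $i=(b,r)$, put
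$$\mu_i(\sigma)=\mathbb E\,\sigma(C)=(\text{mean of }\sigma\text{ on }Y_b)^r\,(\text{mean of }\sigma\text{ on }X_b)^{k-r}.$$
Put $\omega_0=k^{-3/4}$ and $\delta=k^{-1/4}$. Since $BN=O(n/\sqrt k)$, we have:

- $|\mu_0|\le e^{-k\omega}$ for every $\sigma$;
- $|\mu_i|\le e^{-k^{3/4}}$ for all $i$, if $\omega\ge\delta$;
- $|\mu_i|\ge e^{-4k^{1/4}}$ for all lower classes, if $\omega\le\omega_0$.

The number of $\sigma$ with $\omega<\delta$ is $V=e^{O(k^{-1/4}\ln k)n}$.

*The terms with $\omega\le\omega_0$.* Put $z=e^{-a\sqrt k/(5B)}$, so that $2\sqrt{p_i}\le z$. By Hoeffding's inequality and a union bound, w.h.p. the average of $\sigma(C)$ over class $i$ is within $z$ of $\mu_i(\sigma)$, for all $i$ and $\sigma$. For $\omega\le\omega_0$, Lemma 2(a) then gives $0\le E_i\le1$ for the lower classes, and
$$E_0\ge(|\mu_0|-2z)_+^{t_0}-(2z)^{t_0},$$
where $x_+=\max\{x,0\}$.

For the $2^N$ vectors that equal $1$ on $X_0$, all lower factors are $1$. The average of $\mu_0^{t_0}$ over these vectors is the probability $P_0$ that $\lambda N$ draws from $Y_0$ give only even degrees. All terms of this average are nonnegative, so $P_0\ge2^{-N}$ and
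$$2z/P_0^{1/t_0}\le2z\,2^{r_0/\lambda}\le\sqrt z.$$
By Minkowski's inequality, the average of $(|\mu_0|-2z)_+^{t_0}$ over these vectors is at least $P_0(1-\sqrt z)^{t_0}$. Thus the terms of (4) with $\omega\le\omega_0$ sum to at least
$$2^NP_0(1-\sqrt z)^{t_0}-V(2z)^{t_0}\ge2^NP_0e^{-\sqrt z\,n}-e^{-\Omega(n/\ln^2k)}.\tag{5}$$

*The other terms.* Let $W$ be their sum. By Lemma 2(b),
$$\mathbb E\,W^2\le\sum_{\omega(\sigma),\,\omega(\sigma')>\omega_0}\ \prod_i\bigl(|\mu_i(\sigma)\mu_i(\sigma')|+p_i|\mu_i(\sigma\sigma')|\bigr)^{t_i}.$$
Put $t=\sum t_i=\Theta(n/\sqrt k)$. The pairs $(\sigma,\sigma')$ fall into three cases.

1. At least one of $\omega(\sigma),\omega(\sigma')$ is at least $\delta$, and $\omega(\sigma\sigma')\ge\delta$. These pairs contribute at most $4^n(2e^{-k^{3/4}})^t=e^{-\Omega(n)}$.
2. At least one is at least $\delta$, and $\omega(\sigma\sigma')<\delta$. Since $e^{-k^{3/4}}\le p_i$, these contribute at most $2^nV\prod_i(2p_i)^{t_i}$, which is $e^{-\Omega(n)}$ by (3).
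3. Both are below $\delta$. Bound each lower factor by $2^{t_i}$. These pairs contribute at most
$$2^t\Bigl(\Bigl(\sum_{\omega(\sigma)>\omega_0}e^{-k\omega(\sigma)t_0}\Bigr)^2+V^2p_0^{t_0}\Bigr).$$

In case 3, we have $p_0^{t_0}=e^{-\Omega(n/\ln^2k)}$ and $kt_0/n=\Theta(\sqrt k/\ln^2k)$. The inner sum is at most
$$2^{N+1}\sum_{j>\omega_0n}\bigl(ek^{3/4}e^{-kt_0/n}\bigr)^j=e^{-\Omega(k^{-1/4}/\ln^2k)n}.$$

Altogether $\mathbb E\,W^2\le e^{-k^{-1/3}n}$, so w.h.p. $|W|\le e^{-k^{-1/3}n/3}$. Combining this with (4), (5) and $2^NP_0\ge1$, w.h.p.
$$Z\ge\tfrac12\Lambda\,2^{N-n}P_0\,e^{-\sqrt z\,n}.\tag{6}$$
By (3), this is exponentially large.

*Most selections expand.* Put $\zeta_{B-2}=k^{-2}$ and $\zeta_{b-1}=\zeta_b^K/k^2$, so that $\zeta_0=k^{-O(1)}$. Call a selection $S$ *good* if both of the following hold.

- (T) For every set $R$ of top clauses of $S$ with $\zeta_0N\le|R|\le t_0/2$, some variable of $Y_0$ with degree two in $S$ occurs exactly once in $R$.
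- (L) For $b\ge1$, every set of at least $\zeta_bN$ level-$b$ clauses of $S$ has at least $\zeta_b^KN$ unique variables in $Y_b$.

Fix a selection, and condition on all degrees in $Y_0$ being even. Only top clauses contain variables of $Y_0$, so this event has probability $P_0$. By Lemma 4, (L) fails with probability $e^{-k^{-O(1)}n}$.

For (T), put $L=\lambda N$. If fewer than $L/10$ variables of $Y_0$ have degree two, then the $L$ draws hit fewer than $0.3L$ variables. Unconditionally, the latter has probability at most $(e^{0.3}(0.3\lambda)^{0.7})^L$. Counting the outcomes with all nonzero degrees equal to two gives
$$P_0\ge(L-1)!!\,(2N)^{-L/2}\ge(\lambda/2e)^{L/2}.$$
The ratio of these two bounds is at most $e^{-L}$. When at least $L/10$ variables have degree two, Lemma 3 bounds the failure probability of (T) by
$$\sum_{s\ge\zeta_0N}(e/\zeta_0)^s\cdot3e^{-r_0s/1000}=O(e^{-\zeta_0N}).$$

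Neither goodness nor the degrees in $Y_0$ depend on the last $k-r_0$ draws of the top clauses. By (1) applied to those draws, all degrees in $X_0$ are even with conditional probability at most $2^{1+N-n}\exp(ne^{-kt_0/n})$.

Both $e^{-kt_0/n}$ and $\sqrt z$ are smaller than any fixed power of $1/k$. The expected number of selections that have empty boundary and are not good is therefore exponentially smaller than the bound (6). By Markov's inequality and (O2), w.h.p. some good selection $S$ has sum $0=1$.

*Peeling.* Join two top clauses of $S$ if they share a variable of $Y_0$ with degree two. By (T) and (O1), some component misses fewer than $\zeta_0N$ top clauses. Choose $C$ in this component.

Suppose $R\subseteq S\setminus\{C\}$ has no unique variable, and let $R_b$ be its part of level $b$. If $R$ contains one end of an edge, it contains the other. So $R$ avoids the component of $C$, and $|R_0|<\zeta_0N$.

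We show $|R_b|<\zeta_bN$ by induction on $b$. Variables of $Y_b$ occur only at levels at most $b$. The set $R_0\cup\dots\cup R_{b-1}$ has fewer than $kB\zeta_{b-1}N<\zeta_b^KN$ draws. If $|R_b|\ge\zeta_bN$, then (L) would leave a unique variable in $R$.

Hence $|R|\le Bk^{-2}N\le\gamma n/k$, and Lemma 1 forces $R=\emptyset$. So $S\setminus\{C\}$ is peelable. ∎

### A.5 Proof of Theorem 4(b)

Choose a large constant $d$, depending on $c$, before choosing $k$. In this proof we display the dependence on $d$, and $o_d(1)$ tends to zero as $d\to\infty$. Put
$$\eta=e^{-3d/2},\qquad\alpha=e^\eta/c,\qquad v=\alpha n,\qquad t=dv/k,\qquad M=m\alpha^k=e^{\eta k}n,$$
with $t$ rounded to an even integer. Since $1/c<\beta_*$, the number $H(\alpha)-\alpha\ln2$ is bounded below by a positive constant for all large $d$.

Let $Z$ count the pairs $(A,S)$ with $|A|=v$, $|S|=t$, $\mathrm{vars}(S)\subseteq A$, and $\partial S=\emptyset$. Put $\Lambda=\binom nv\binom mt\alpha^{kt}$. Let $\sigma$ range over the vectors in $\{0,\pm1\}^n$ with exactly $v$ nonzero entries. Then
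$$2^vZ=\sum_\sigma e_t(\sigma(C_1),\dots,\sigma(C_m)).\tag{7}$$
Put $\theta(\sigma)=\frac1v\sum_x\sigma_x$. Call $\sigma$ *biased* if $|\theta(\sigma)|\ge e^{-\eta/4}$.

*The biased terms.* By Bernstein's inequality and a union bound over at most $3^n$ vectors, w.h.p.
$$\Bigl|\sum_i\sigma(C_i)-M\theta(\sigma)^k\Bigr|\le3\sqrt{Mn}\qquad\text{for all }\sigma.$$
In particular, every set $A$ of size $v$ contains between $M/2$ and $2M$ clauses.

For biased $\sigma$, we have $M|\theta|^k\ge e^{\eta k/4}\sqrt{Mn}$. So $|\sum_i\sigma(C_i)|\ge2\sqrt{2tM}$, and Lemma 2(a), applied to the nonzero values, shows that the term of $\sigma$ is nonnegative. The indicator vectors of the sets $A$ alone contribute at least $\binom nv\binom{M/2}t\ge3^{-t}\Lambda$.

*The other terms.* Let $W$ be their sum, and put $q=\frac1v\sum_x\sigma_x\sigma_x'$. Lemma 2(b) and $t/m\le\alpha^k$ give
$$\frac{\mathbb E\,W^2}{\Lambda^2}\le2^t\binom nv^{-2}\sum_{\sigma,\sigma'\text{ not biased}}\bigl(|\theta(\sigma)\theta(\sigma')|^{dv}+|q|^{dv}\bigr).$$
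We bound the two summands separately, including the factor $\binom nv^{-2}$.

A vector that is not biased has more than $\eta v/10$ entries of each sign. The first summands therefore total at most the square of
$$2\sum_{j>\eta v/10}\binom vje^{-2jd}\le2\sum_{j>\eta v/10}(10e^{1-d/2})^j\le4e^{-\eta v/10}.$$

The second summands with $|q|\le1-2/d$ total at most $(4/e^2)^v$. If $|q|>1-2/d$, then $\sigma'$ differs from $\sigma$ or $-\sigma$ in at most $4v/d$ entries. Such pairs total at most
$$2^v\binom nv^{-1}e^{o_d(1)n}=e^{-(H(\alpha)-\alpha\ln2-o_d(1))n}.$$

Thus $\mathbb E\,W^2\le2^te^{-\kappa n}\Lambda^2$, where $\kappa>0$ depends on $c$ and $d$ but not on $k$. Since $t\le dn/k$, w.h.p. $|W|\le4^{-t}\Lambda$. By (7), w.h.p.
$$Z\ge2^{-v}4^{-t}\Lambda.\tag{8}$$

*Most pairs expand and have few neighbours.* Take $\gamma$ from Lemma 1 and put
$$h=d^2e^{-d}v/2,\qquad\zeta=\gamma/(2d),\qquad u=h\zeta/100,\qquad j=u/k.$$
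Call a pair counted by $Z$ *good* if all of the following hold.

- (G1) Between $e^{-d}v$ and $3e^{-d}v$ variables of $A$ have degree zero in $S$, and at least $h$ have degree two.
- (G2) For every $R\subseteq S$ with $\zeta t\le|R|\le t/2$, at least $u$ variables of degree two in $S$ occur exactly once in $R$.
- (G3) For no set $J$ of $j$ variables does $\mathrm{vars}(S)\cup J$ contain $j$ clauses outside $S$.

Fix $A$ and the indices of $S$, and condition on $\mathrm{vars}(S)\subseteq A$. By (1), all degrees are even with probability at most $2^{1-v}\exp(e^{-2d}v)$. We compare this with the three ways to fail.

For (G1), replace the degrees by independent $\mathrm{Poisson}(d)$ variables, at the cost of a factor $e^{o(n)}$. They are all even with probability at most $2^{-v}\exp(e^{-2d}v)$. Given this, each is $0$ with probability $1/\cosh d$, and $2$ with probability $d^2/(2\cosh d)$. By Chernoff's bound, (G1) then fails with probability $\exp(-\Omega(e^{-d})v)$, with an absolute constant in the exponent.

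Given degrees satisfying (G1), Lemma 3 shows that (G2) fails with probability at most $3\cdot2^te^{-u}$. Here $u=\gamma de^{-d}v/400$.

Given $S$ satisfying (G1), we have $|\mathrm{vars}(S)\cup J|\le(1-e^{-d}/2)v$. The clauses outside $S$ are independent of $S$. So (G3) fails with probability at most
$$\binom nj\binom mj\bigl(\alpha(1-e^{-d}/2)\bigr)^{kj}\le\Bigl((en/j)^2e^{k(\eta-e^{-d}/2)}\Bigr)^j\le e^{-ue^{-d}/4}=\exp\Bigl(-\frac{\gamma d}{1600}e^{-2d}v\Bigr).$$
The second inequality holds for large $k$ because $n/j$ is proportional to $k$.

For large $d$ and then large $k$, each of these three failure bounds is at most $\exp(-3e^{-2d}v)$. The expected number of pairs that are not good is therefore at most $2^{-v}\exp(-e^{-2d}v)\Lambda$. This is exponentially smaller than the bound (8).

Since $\binom mt\alpha^{kt}\ge(M/t)^t\ge4^t$, there are w.h.p. at least $\frac12\binom nv2^{-v}$ good pairs. By (G1), each $S$ belongs to at most $e^{o_d(1)n}$ of them. So exponentially many distinct sets $S$ occur. By (O2), w.h.p. one of them has sum $0=1$.

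*Closure and peeling.* Start with $F=S$, and repeatedly add a clause that has at most one variable outside $\mathrm{vars}(F)$. By (G3), this stops after fewer than $j$ additions. The resulting set $F$ is closed, and the added clauses have fewer than $u$ draws in total.

Join two clauses of $S$ if they share a variable of degree two in $F$. By (G2), an edge leaves every $R\subseteq S$ with $\zeta t\le|R|\le t/2$. By (O1), some component misses fewer than $\zeta t$ clauses of $S$. Choose $C$ in it.

A subset of $F\setminus\{C\}$ without a unique variable must avoid this component. It therefore has at most $\zeta t+j\le\gamma n/k$ clauses, and is empty by Lemma 1. Thus $F\setminus\{C\}$ is peelable, and $F$, $S$ and $C$ satisfy the hypothesis of Theorem 1. ∎
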